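# Learning with Gradient Explanations That Hold Only on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation constraint helps a learner by shrinking its hypothesis class. Pukdee, Sam, Kolter, Balcan and Ravikumar bound the Rademacher complexity of ReLU networks with $m$ hidden nodes by $3\tau mC/\sqrt n$, provided that the input gradient is within $\tau$ of a teacher's at almost every point. They leave open the case in which the gradients are close only in expectation. We resolve this case for Gaussian inputs in $\mathbb R^d$. The complexity is at most

$$
\frac{\tau C}{\sqrt n}\Big(\sqrt m+m\min\{1,\sqrt{d/n}\}\Big)
$$

up to logarithmic factors. For $d\ge2m$, a lower bound matches both terms up to a factor $m^{o(1)}$. Thus the weaker constraint already improves the width dependence from $m$ to $\sqrt m$ once $n\ge md$, while a nearly linear dependence is unavoidable for $n\le d$. For the squared gradient loss, we prove a bound of order $\tau C\sqrt{m/n}\,\log^{1/4}(2m)$ for all $n$ and $d$, with unrestricted weights. We also derive a generalization bound from finitely many explanations, and show that these complexity bounds fail for general input distributions.

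## 1 Introduction

Prior knowledge about a task often concerns the features a model should be sensitive to. A common way to use it is to penalize the average distance between the model's input gradient and a reference gradient [6, 16]. How many labels does such a penalty save?

Pukdee et al. [15] approach this question in two steps. Their Theorem 3.2 bounds the excess risk of constrained empirical risk minimization by the Rademacher complexity of the models with small expected explanation loss. Their Theorem 4.2 bounds that complexity by $3\tau mC/\sqrt n$ for two layer networks, where $C^2$ bounds the second moment of the input. The second step uses a loss that is infinite whenever the gradient error exceeds $\tau$. The uniform convergence argument of the first step does not cover such a loss, and the authors propose the finite loss $\|\nabla h(x)-\nabla h'(x)\|$ for future work.

We determine the complexity for this finite loss under Gaussian inputs (Theorems 4.1 and 4.2). An average constraint allows a network to have a spike of height nearly $m$ on a set of very small probability. The spike can be rotated to cover on the order of $d$ sample points. Our upper bound shows that, up to logarithms, this is the only obstruction to a $\sqrt m$ dependence on the width.

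Squaring the loss removes the obstruction (Theorem 4.3). Some assumption on the inputs is necessary: for general distributions of full support, neither loss need reduce the complexity by more than a constant factor (Proposition 4.4). Finally, because the loss is bounded, the two steps can now be combined into a guarantee for a learner with finitely many labels and explanations (Theorem 3.1).

## 2 Related Work

**Explanation Constraints.** We use the framework of [15], which builds on the semi-supervised model of Balcan and Blum [1]. The two layer analysis in [15] reads individual weights from the gradient on individual activation regions. An average constraint gives little information about a region of small probability, so it needs a different argument.

**Lipschitz Networks.** A pointwise gradient constraint says that $h-h'$ is Lipschitz. The rate $\sqrt{m/n}$ for Lipschitz networks on generic data corresponds to the law of robustness conjectured by Bubeck, Li and Nagaraj [2]. Bubeck and Sellke [3] proved this law up to logarithms for polynomially bounded weights, and Shmalo [17] did so for piecewise linear activations with arbitrary weights.

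The closest estimate to ours is in [17]. It bounds the Rademacher complexity of clipped Lipschitz networks on the sphere by terms of order $\sqrt{m/n}$ and $md/n$, up to logarithms, using a parameter count and a variance bound. Our networks are not clipped, and our constraint controls only the first moment of the gradient. It supplies neither that variance bound nor Lipschitz concentration.

**Proof Techniques.** The rank argument in Lemma B.2 follows the idea of Vybíral's variant of the Schur product theorem [20]. Lemma B.3 is related to the comparison of Wasserstein and sliced Wasserstein distances by Carrière, Cuturi and Oudot [4], which loses a factor quadratic in the number of points. Lemma C.1 uses the $p$-norm perceptron [8] for compression, in the spirit of Lee's proof of Chang's lemma [10]. We also use Maurey's sampling argument [13] and a self-bounding step of the kind used for optimistic rates [18].

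## 3 Learning from Average Gradient Constraints

Let $\sigma(t)=\max(t,0)$. As in [15], the hypothesis class is

$$
\mathcal H=\Big\{x\mapsto\sum_{j=1}^m w_j\sigma(u_j^\top x):\ u_j\in\mathbb R^d,\ \|u_j\|=1,\ \sum_j|w_j|\le B\Big\}.
$$

Fix a teacher $h'\in\mathcal H$, and let $\phi(h,x)=\|\nabla h(x)-\nabla h'(x)\|$, with the convention $\sigma'(t)=1\{t>0\}$.

**Definition 1 (Constrained classes).** For an input distribution $\mathcal D_{\mathcal X}$, a threshold $\tau>0$ and $p\in\{1,2,\infty\}$, let

$$
\mathcal H^{(p)}_\tau=\{h\in\mathcal H:\ \|\phi(h,\cdot)\|_{L^p(\mathcal D_{\mathcal X})}\le\tau\}.
$$

We have $\mathcal H^{(\infty)}_\tau\subseteq\mathcal H^{(2)}_\tau\subseteq\mathcal H^{(1)}_\tau$. Theorem 4.2 of [15] concerns the smallest class, and the open question concerns the largest.

The Rademacher complexity is $R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\epsilon_if(x_i)$, where the $\epsilon_i$ are independent uniform signs. The letters $K$ and $c$ denote positive absolute constants that may change between occurrences.

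### 3.1 Generalization Bound

The learner receives $n$ labeled examples and a sample $S_E$ of $k$ inputs with explanations, all drawn independently. Write $\phi(h,S_E)$ for the average explanation loss on $S_E$. Let $\mathrm{err}(h)=\mathbb E\,\ell(h(x),y)$, where $\ell$ takes values in $[0,1]$ and is $1$-Lipschitz in its first argument.

**Theorem 3.1 (Generalization bound with multiplicative slack).** *Suppose that*

$$
k\ge K(1+B/\tau)\big(md\log(2m)\log(2+2B/\tau)+\log(2/\delta)\big).
$$

*Let $\hat h\in\mathcal H$ minimize the empirical risk subject to $\phi(h,S_E)\le3\tau$. For every data distribution, with probability at least $1-\delta$,*

$$
\mathrm{err}(\hat h)\le\inf_{h\in\mathcal H^{(1)}_\tau}\mathrm{err}(h)+4R_n(\mathcal H^{(1)}_{7\tau})+2\sqrt{\frac{\log(4/\delta)}{2n}}.
$$

*Proof.* We follow the argument of [1, 15], with a relative deviation bound in place of an additive one. See Appendix E. ∎

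The additive slack in Theorem 3.2 of [15], rescaled to a loss with range $[0,2B]$, falls below $\tau$ only when $k$ is at least of order $(B/\tau)^2$. Here the dependence on $B/\tau$ is nearly linear. The main task is now to bound $R_n(\mathcal H^{(1)}_\tau)$.

## 4 Average Gradient Constraints for Two Layer Neural Networks

In Sections 4.1 and 4.2, we take $\mathcal D_{\mathcal X}=\mathcal N(0,\frac{C^2}{d}I_d)$, so that $\mathbb E\|x\|^2=C^2$.

### 4.1 Expected Gradient Error

**Theorem 4.1 (Rademacher complexity with an expected gradient constraint).** *Let $L=\log\big(emnd(1+B/\tau)\big)$. For all $m,n,d$ and every teacher,*

$$
R_n(\mathcal H^{(1)}_\tau)\le KL^{15}\,\frac{\tau C}{\sqrt n}\Big(\sqrt m+m\min\{1,\sqrt{d/n}\}\Big).\tag{1}
$$

*In addition, the following dimension-free bound holds:*

$$
R_n(\mathcal H^{(1)}_\tau)\le K\log(2m)\log^{5/2}(e+B/\tau)\,\frac{\tau mC}{\sqrt n}.\tag{2}
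$$

*Proof (Sketch).* We view $h-h'$ as a signed measure on the directions of its nodes. A rank inequality bounds the transport norm of this measure by roughly $m$ times the largest Fourier coefficient of the gradient. This gives (2).

For (1), we describe the network in two stages. First, about $\alpha^{-2}$ perceptron updates determine all its Fourier coefficients to accuracy $\alpha$. The remainder has transport norm about $\alpha m$, so $(\alpha m/r)^2$ sampled nodes approximate it to accuracy $r$, apart from an error that is small in $\ell_1$. Taking $\alpha^2=r/m$ gives metric entropy about $md/r$. At this entropy, a first moment bound suffices for chaining. The full proof is in Appendices B and C. ∎

**Theorem 4.2 (Lower bound with an expected gradient constraint).** *Let $h'=0$, $d\ge2m$ and $B\ge m\tau$. For every $n$,*

$$
R_n(\mathcal H^{(1)}_\tau)\ge c\,\frac{\tau C}{\sqrt n}\Big(\sqrt m+me^{-K\sqrt{\log m}}\min\{1,\sqrt{d/n}\}\Big).
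$$

*Proof (Sketch).* The first term comes from nearly orthogonal nodes, each correlated with the random signs. The second comes from a spike built from products of Fejér kernels. See Appendix D. ∎

We compare these results with the bound $3\tau mC/\sqrt n$ for the smaller class $\mathcal H^{(\infty)}_\tau$. Up to logarithms and $m^{o(1)}$, the coefficient of $\tau C/\sqrt n$ is as follows.

| Sample size | Pointwise constraint, upper bound of [15] | Expected constraint, upper and lower bounds |
|---|---|---|
| $n\le d$ | $m$ | $m$ |
| $d\le n\le md$ | $m$ | $m\sqrt{d/n}$ |
| $n\ge md$ | $m$ | $\sqrt m$ |

Together with Theorem 3.1, this shows that

$$
n=\widetilde O\Big(\frac{m\tau^2C^2+\log(1/\delta)}{\varepsilon^2}+\frac{m\tau C\sqrt d}{\varepsilon}\Big)
$$

labels suffice for excess risk $\varepsilon$ when $\delta\le1/2$. This is linear in the width, whereas the bound of [15] leads to a quadratic dependence.

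### 4.2 Squared Gradient Error

**Theorem 4.3 (Rademacher complexity with a mean squared gradient constraint).** *For all $m,n,d$ and every teacher, even if $B=\infty$,*

$$
R_n(\mathcal H^{(2)}_\tau)\le K\tau C\sqrt{\frac mn}\,\log^{1/4}(2m).
$$

*If $h'=0$, $n\ge d\ge2m$ and $B\ge m\tau$, then $R_n(\mathcal H^{(2)}_\tau)\ge c\tau C\sqrt{m/n}$.*

The proof is in Appendices B and D. When $n\le d$, squaring the penalty can therefore reduce the complexity by a factor $m^{1/2-o(1)}$.

The upper bounds of Theorems 4.1 and 4.3 also hold for every rotation invariant distribution on $\{0<\|x\|\le C\}$. Gradients depend only on the direction of $x$, so the constrained classes are unchanged. By homogeneity and contraction, the complexity is at most its value on the sphere of radius $C$. By Jensen's inequality over the Gaussian radii, that value is at most twice the Gaussian one.

### 4.3 General Input Distributions

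**Proposition 4.4 (Full support is not enough).** *Let $h'=0$, $m\ge2$ and $d\ge n+1$. There is a distribution with support $\mathbb R^d$ and $\mathbb E\|x\|^2=C^2$ such that*

$$
R_n(\mathcal H^{(1)}_\tau)\ge R_n(\mathcal H^{(2)}_\tau)\ge\frac C{34}\min\Big\{\tau,\frac B{\sqrt n}\Big\}.
$$

The proof is in Appendix D. For $n\ge(B/\tau)^2$, this is a constant fraction of the unconstrained bound $2BC/\sqrt n$. Hence no bound of the form $F(m)\tau C/\sqrt n$ holds for an average constraint under the support assumption of [15] alone.

## 5 Discussion

Under Gaussian inputs, gradient explanations need to be accurate only on average to reduce the complexity of two layer networks. The choice between the first and second moment matters when labels are scarce relative to the number of parameters.

Some gaps remain. We have not optimized the logarithms in (1), and we do not know whether their dependence on $B/\tau$ is necessary. The second terms of Theorems 4.1 and 4.2 differ by a further factor $e^{O(\sqrt{\log m})}$. Our lower bounds concern Rademacher complexity, rather than the risk of every possible learner.

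## A Standard Tools

Besides symmetrization, contraction and Hoeffding's inequality, we use the following facts. Throughout, $\xi$ is a standard normal variable, and $\mathrm{clip}_b$ truncates to $[-b,b]$.

**Gaussian estimates [14, 19].** For $x\sim\mathcal N(0,I_d)$, we have $\Pr(\|x\|>\sqrt d+y)\le e^{-y^2/2}$. Every Lipschitz $f$ satisfies $\mathbb E|f-\mathbb Ef|\le\sqrt{\pi/2}\,\mathbb E\|\nabla f\|$. A standard Gaussian $n\times d$ matrix $X$ satisfies $\mathbb E\|X\|_{\rm op}^2\le K(n+d)$, and $\mathbb E s_{\min}(X)\ge\sqrt d-\sqrt n$ when $n\le d$.

**Rademacher sums [5, 19].** A finite set $V\subset\mathbb R^n$ satisfies $\mathbb E\max_{v\in V}\epsilon^\top v\le\sqrt{2\log|V|}\max_{v\in V}\|v\|$. If $\mathcal S\subseteq\{\pm1\}^n$ has VC dimension at most $d$ and $b\in\mathbb R^n$, then Dudley's bound and bounded differences give

$$
\Pr\Big(\max_{s\in\mathcal S}\Big|\sum_i\epsilon_ib_is_i\Big|>(K\sqrt d+y)\|b\|\Big)\le e^{-y^2/2}.
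$$

**Random projections [9, 19].** Fix $M$ points in a Euclidean space, and let $J\ge K\log(2M)$. With probability at least $1/2$, a map into $\mathbb R^J$ with independent $\mathcal N(0,1/J)$ entries shrinks no pairwise distance by more than a factor $2$.

**Smoothness [12].** For $q\ge2$ and $\theta\in L^q$, there is a linear functional $W_\theta$ such that

$$
\tfrac12\|\theta+V\|_q^2\le\tfrac12\|\theta\|_q^2+W_\theta(V)+\tfrac{q-1}2\|V\|_q^2\quad\text{for all }V\in L^q.
$$

This also holds for $\mathbb R^d$-valued functions, which embed isometrically in a scalar $L^q$ space by pairing with an independent Gaussian vector.

## B Dimension-Free Upper Bounds

By homogeneity, in all Gaussian arguments we take $x\sim\mathcal N(0,I_d)$, $C=\sqrt d$ and $\tau=1$. For upper bounds we may assume $B\ge1$.

Since $\sigma(t)=(t+|t|)/2$, we can write $h(x)-h'(x)=v^\top x+f(x)$, where

$$
f(x)=\sum_{j=1}^Ma_j|u_j^\top x|,\qquad\|u_j\|=1,\tag{3}
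$$

with $M=2m$ and $\|a\|_1\le B$. The even and odd parts of $\nabla(h-h')$ are $v$ and $\nabla f$. Thus $h\in\mathcal H_1^{(p)}$ implies $\|v\|\le1$ and $\|\nabla f\|_{L^p}\le1$. The linear part contributes at most $\sqrt{d/n}$ to $R_n$, so it remains to treat $f$.

For a network of the form (3), with any $M$, define its **transport norm**

$$
\|f\|_{\rm T}=\sup_\Phi\sum_ja_j\Phi(u_j),
$$

where $\Phi$ ranges over even, $1$-Lipschitz functions from the unit sphere to $[-1,1]$.

**Lemma B.1.** *Let $Z$ be the Lipschitz constant on $\mathbb R^d$ of $u\mapsto\sum_i\epsilon_i|u^\top x_i|$. Then $\mathbb EZ^2\le Knd$, and $|\sum_i\epsilon_if(x_i)|\le Z\|f\|_{\rm T}$ for every network (3).*

*Proof.* The function is even and vanishes at $0$, which gives the second claim. For the first, note that

$$
Z=\sup_{u}\ \sup_{\|v\|=1}\sum_i\epsilon_i(v^\top x_i)\,\mathrm{sign}(u^\top x_i),
$$

where $u$ ranges over vectors orthogonal to no $x_i$. If $n\le d$, use $Z\le\sqrt n\|X\|_{\rm op}$. If $n>d$, restrict $v$ to a $1/2$-net of size $5^d$, losing a factor $2$. The VC bound and a union bound give $\mathbb E[Z^2\mid X]\le Kd\|X\|_{\rm op}^2$. ∎

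We next bound the transport norm by quadratic forms. Put $\rho_{jk}=u_j^\top u_k$, and define

$$
s_l=\sum_{j,k}a_ja_k\rho_{jk}^{2l}=\Big\|\sum_ja_ju_j^{\otimes2l}\Big\|^2,\qquad Q(\lambda)=e^{-\lambda}\sum_{l\ge1}\frac{\lambda^l}{l!}s_l.
$$

Let $J=\lceil K_0\log(2M)\rceil$ for a large absolute constant $K_0$. Let $\beta\sim\chi_J^2/J$, and set $\bar Q(t)=\mathbb E\,Q(\beta/(2t))$.

**Lemma B.2.** *For $0\le t_1\le t_0\le1/J$ with $t_0>0$,*

$$
\|f\|_{\rm T}\le K\sqrt M\Big(\sqrt{\bar Q(t_0)}+\int_{t_1}^{t_0}\sqrt{\frac{J\bar Q(t)}t}\,dt\Big)+K\sqrt{Jt_1}\,\|a\|_1.
$$

*Proof.* Fix an admissible $\Phi$. We have

$$
\|u_ju_j^\top-u_ku_k^\top\|_F^2=2(1-\rho_{jk}^2)\ge\min_\pm\|u_j\pm u_k\|^2.
$$

Map the matrices $u_ju_j^\top$ to points $p_j\in\mathbb R^J$ by a random projection. On an event of probability at least $1/2$, the assignment $p_j\mapsto\Phi(u_j)$ extends to a $2$-Lipschitz function $\tilde\Phi:\mathbb R^J\to[-1,1]$.

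Let $P_t$ denote convolution with $\mathcal N(0,tI_J)$. Let $\psi_j$ be the square root of the density of $\mathcal N(p_j,tI_J)$, so that $\langle\psi_j,\psi_k\rangle^2=e^{-\|p_j-p_k\|^2/(4t)}$. The operator $\sum_ja_j\psi_j\otimes\psi_j$ has rank at most $M$. Its trace norm is therefore at most $\sqrt M$ times its Hilbert–Schmidt norm. Pairing it with multiplication by a bounded function $g$ gives

$$
\Big|\sum_ja_jP_tg(p_j)\Big|\le\|g\|_\infty\sqrt M\Big(\sum_{j,k}a_ja_ke^{-\|p_j-p_k\|^2/(4t)}\Big)^{1/2}.\tag{4}
$$

By the heat equation,

$$
\tilde\Phi=(\tilde\Phi-P_{2t_1}\tilde\Phi)+P_{t_0}(P_{t_0}\tilde\Phi)-\int_{t_1}^{t_0}P_t(\Delta P_t\tilde\Phi)\,dt.
$$

The first term is bounded by $2\sqrt{2Jt_1}$. Also $|P_{t_0}\tilde\Phi|\le1$, and Gaussian integration by parts gives $|\Delta P_t\tilde\Phi|\le2\sqrt{J/t}$. Apply (4) to the last two terms.

The resulting upper bound is nonnegative for every projection, and it is valid with probability at least $1/2$. We may thus take its expectation at the cost of a factor $2$. Since $\|p_j-p_k\|^2$ is distributed as $2(1-\rho_{jk}^2)\beta$, the quadratic form in (4) has expectation

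$$
\bar Q(t)+s_0\Big(1+\frac1{tJ}\Big)^{-J/2}\le\bar Q(t)+2^{-J/2}\|f\|_{\rm T}^2.
$$

Here we used $t\le1/J$ and $s_0=(\sum_ja_j)^2\le\|f\|_{\rm T}^2$. Jensen's inequality and a supremum over $\Phi$ give the claim with an extra term $K\sqrt M2^{-J/4}\|f\|_{\rm T}$. For large $K_0$, this is at most $\|f\|_{\rm T}/2$ and can be absorbed. ∎

**Proof of the upper bound in Theorem 4.3.** We have

$$
\mathbb E\|\nabla f\|^2=\frac2\pi\sum_{j,k}a_ja_k\rho_{jk}\arcsin\rho_{jk}\ge c\sum_{l\ge1}l^{-3/2}s_l.
$$

If $\mathbb E\|\nabla f\|^2\le1$, the substitution $\lambda=\beta/(2t)$ yields

$$
\int_0^\infty\frac{\bar Q(t)}{\sqrt t}\,dt=\mathbb E\sqrt{\beta/2}\;\sum_{l\ge1}\frac{\Gamma(l-1/2)}{l!}s_l\le K.
$$

Choose $t_0\in[1/(2J),1/J]$ with $\bar Q(t_0)\le K\sqrt J$, and take $t_1=0$. By Cauchy–Schwarz, the integral in Lemma B.2 is at most $K\sqrt J\,t_0^{1/4}\le KJ^{1/4}$. Hence $\|f\|_{\rm T}\le K\sqrt M J^{1/4}$, and Lemma B.1 completes the proof. ∎

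For the first moment constraint, let $\mathcal V$ consist of the vector fields

$$
w\sin(y^\top x)\quad\text{and}\quad w\,(v^\top x)\cos(y^\top x),\qquad y\in\mathbb R^d,\quad\|v\|=\|w\|=1.
$$

Define the seminorm $\|f\|_*=\sup_{V\in\mathcal V}\mathbb E[\nabla f^\top V]$.

**Lemma B.3.** *For every network (3) and every $0<\eta\le1$,*

$$
\|f\|_{\rm T}\le KM\log(2M)\log^2(e/\eta)\,\|f\|_*+K\eta\|a\|_1.
$$

*Proof.* Let $\omega=\sqrt{2\lambda}$ and $\Psi(w)=\mathbb E[\nabla f(x)^\top w\,\sin(\omega w^\top x)]$. The function $\Psi$ is even. On the sphere it is bounded by $\|f\|_*$ and is $(1+\omega)\|f\|_*$-Lipschitz.

For unit vectors with $u^\top w=\rho$, conditioning on $u^\top x$ gives

$$
\mathbb E[\mathrm{sign}(u^\top x)\sin(\omega w^\top x)]=e^{-\lambda(1-\rho^2)}\,\mathbb E\sin(\omega\rho|\xi|)=\sqrt{\frac2\pi}\,e^{-\lambda}\int_0^{\omega\rho}e^{z^2/2}dz.
$$

Expanding the last integral in a power series, we obtain

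$$
\sqrt{\frac\pi2}\,\omega\sum_ka_k\Psi(u_k)=e^{-\lambda}\sum_{l\ge1}\frac{2l}{2l-1}\frac{\lambda^l}{l!}s_l\ge Q(\lambda).
$$

Thus $Q(\lambda)\le K(1+\lambda)\|f\|_*\|f\|_{\rm T}$, and $\bar Q(t)\le Kt^{-1}\|f\|_*\|f\|_{\rm T}$ for $t\le1$. Lemma B.2 with $t_0=1/J$ and $t_1=\eta^2/J$ now gives

$$
\|f\|_{\rm T}\le K\log(e/\eta)\sqrt{MJ\|f\|_*\|f\|_{\rm T}}+K\eta\|a\|_1.
$$

Solving for $\|f\|_{\rm T}$ proves the lemma. ∎

**Proof of (2).** Let $\mathcal F$ be the set of networks (3) with $M=2m$, $\|a\|_1\le B$ and $\mathbb E\|\nabla f\|\le1$. Put $q=2+\log B$, and let $q'$ be its conjugate exponent. Since $\|\nabla f\|\le B$, all $f\in\mathcal F$ and $V\in\mathcal V$ satisfy

$$
\|\nabla f\|_{q'}\le B^{1/q}\le e,\qquad\|V\|_q\le\sqrt q.\tag{5}
$$

Hölder's inequality gives $\|f\|_*\le e\sqrt q$. Lemma B.3 with $\eta=1/B$ then gives

$$
\|f\|_{\rm T}\le Km\log(2m)\log^{5/2}(eB).\tag{6}
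$$

Now apply Lemma B.1. ∎

## C Proof of the Refined Bound in Theorem 4.1

For $n\le d$, inequality (1) follows from (2). It therefore suffices to prove

$$
R_n(\mathcal F)\le KL^{15}\Big(\sqrt{\frac{md}n}+\frac{md}n\Big).\tag{7}
$$

### C.1 Compressing the Fourier Coefficients

**Lemma C.1.** *For $(mn)^{-1/2}\le\alpha\le1$, there is an $\alpha$-net $\mathcal F_\alpha\subseteq\mathcal F$ in the seminorm $\|\cdot\|_*$ with $\log|\mathcal F_\alpha|\le KL^3d/\alpha^2$.*

*Proof.* For $f\in\mathcal F$, the pairing $\mathbb E[\nabla f^\top V]$ is $KB$-Lipschitz in the parameters $(y,v,w)$ of $V$. Its absolute value is also at most $KB/\|y\|$. To see this, treat each node separately and integrate by parts along lines parallel to $y$. Along such a line, the one-dimensional Gaussian density times $\mathrm{sign}(u^\top x)$, with or without the factor $v^\top x$, has total variation at most $K(1+|v^\top x_\perp|)$. Here $x_\perp$ is the component of $x$ orthogonal to $y$.

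Discretizing the parameters therefore gives a finite symmetric set $\mathcal V_0\subset\mathcal V$ with $\log|\mathcal V_0|\le KdL$ such that

$$
\|f-\tilde f\|_*\le\max_{V\in\mathcal V_0}\mathbb E[\nabla(f-\tilde f)^\top V]+\alpha/2\qquad(f,\tilde f\in\mathcal F).
$$

Given $f$, start from $\theta=0$. While some $V\in\mathcal V_0$ satisfies $\mathbb E[\nabla f^\top V]-W_\theta(V)>\alpha/4$, replace $\theta$ by $\theta+\alpha V/(4q^2)$. By smoothness and (5), each update decreases

$$
\tfrac12\|\theta\|_q^2-\mathbb E[\nabla f^\top\theta]
$$

by at least $\alpha^2/(32q^2)$. This quantity starts at $0$ and is always at least $-e^2/2$. Hence there are at most $KL^2/\alpha^2$ updates.

Two networks with the same sequence of updates have the same final $W_\theta$. Their pairings with $\mathcal V_0$ differ by at most $\alpha/2$, so they are within $\alpha$ in $\|\cdot\|_*$. Keep one network for each sequence that occurs. ∎

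### C.2 Covering the Values on the Sample

Put $T=1+\sqrt{2\log(4n)}$ and

$$
\Xi=d+\sup_{\|w\|=1}\sum_i(|w^\top x_i|-T)_+.
$$

We claim that $\mathbb E\Xi\le Kd$. There are at most $(2n)^j$ signed sums of $j$ distinct sample points. By a union bound, for all $j$ they have norm at most $\sqrt j\,(\sqrt d+\sqrt{2j\log(4n)}+Y)$, where $Y\ge0$ satisfies $\Pr(Y>y)\le e^{-y^2/2}$. This norm bound is at most $jT+(\sqrt d+Y)^2$. Hence $\Xi\le d+(\sqrt d+Y)^2$, which proves the claim. Note also that $\|x_i\|\le T+\Xi$.

Since $f(x)=x^\top\nabla f(x)$ and $\nabla f(x)$ is independent of $\|x\|$, every $f\in\mathcal F$ satisfies $|\mathbb Ef|\le\sqrt d$. Define the set of centered value vectors

$$
\mathcal U=\{(f(x_i)-\mathbb Ef)_{i\le n}:f\in\mathcal F\}.
$$

Let $\mathbb B_1$ and $\mathbb B_\infty$ be the unit balls of $\ell_1^n$ and $\ell_\infty^n$.

**Lemma C.2.** *Let $A=KL^{13}m\Xi$, with $K$ sufficiently large. For every $r\ge1/n$, there is a set $\mathcal U_r\subset\mathbb R^n$ such that*

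$$
\log|\mathcal U_r|\le A/r,\qquad\mathcal U\subseteq\mathcal U_r+r\mathbb B_\infty+A\mathbb B_1.
$$

*Proof.* Call the functions

$$
\pm|u^\top x|\quad\text{and}\quad\frac{|u^\top x|-|v^\top x|}{\|u-v\|}\qquad(u\ne v\text{ unit vectors})
$$

*atoms*. By linear programming duality, a network with transport norm at most $W$ equals $W\,\mathbb E\psi$ for a random atom $\psi$ built from its own directions and their negatives. Each atom is bounded in absolute value by $|w^\top x|$ for some unit vector $w$. Replacing $\psi$ by $\mathrm{clip}_T\psi$ therefore changes the network's value vector by at most $W\Xi$ in $\ell_1$.

**Case 1: $r\le m$.** Set $\alpha=\sqrt{r/m}$. Given $f$, choose $\tilde f\in\mathcal F_\alpha$ with $\|f-\tilde f\|_*\le\alpha$. Lemma B.3 with $\eta=\alpha/B$ gives $\|f-\tilde f\|_{\rm T}\le KL^3m\alpha$.

Round the directions of $f-\tilde f$ to a fixed $\alpha/(nB)$-net of the sphere, obtaining a network $g$. This changes the transport norm by at most $2\alpha$, and the value vector by at most $2(T+\Xi)$ in $\ell_1$. Thus $g=W\,\mathbb E\psi$ with $W=KL^3m\alpha$, where $\psi$ belongs to a fixed set of at most $e^{KdL}$ atoms.

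Clip these atoms at $T$. By Hoeffding's inequality, some average of

$$
\big\lceil KW^2T^2\log(2n)/r^2\big\rceil\le KL^8m/r
$$

clipped atoms, multiplied by $W$, is within $r/2$ of $W\,\mathbb E\,\mathrm{clip}_T\psi$ at every sample point. Finally, round $\mathbb Ef$ to the nearest multiple of $r$.

The choices of $\tilde f$, the atoms and the rounded mean have total logarithmic cardinality at most $KL^9md/r$. The errors are at most $r$ in $\ell_\infty$ and $KL^3m\Xi$ in $\ell_1$.

**Case 2: $r>m$.** By (6), $f$ has an atomic representation with $W=KL^{7/2}m$, and $|\mathbb Ef|\le W$. Clipping the atoms shows that $\mathcal U_r=\{0\}$ works once $r\ge KL^4m$. For smaller $r$, use $\mathcal U_m$, whose logarithmic cardinality is at most $KL^9d\le A/r$. ∎

### C.3 Chaining with a First Moment Bound

**Lemma C.3.** *Let $S=\sup_{z\in\mathcal U}\|z\|_1$. Then*

$$
\mathbb E_\epsilon\sup_{z\in\mathcal U}\epsilon^\top z\le K\log(2n)\,(\sqrt{AS}+A).
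$$

*Proof.* Let $r_j=2^jA/n$ for $0\le j\le\lceil\log_2(2n)\rceil$. For $z\in\mathcal U$, choose $z_j\in\mathcal U_{r_j}$ and $e_j\in A\mathbb B_1$ with $\|z-e_j-z_j\|_\infty\le r_j$. Define $\hat z_j=\mathrm{sign}(z_j)(|z_j|-r_j)_+$ coordinatewise. Then $|\hat z_j|\le|z-e_j|$ in each coordinate, so

$$
\|\hat z_j\|_1\le S+A,\qquad\|\hat z_j-(z-e_j)\|_\infty\le2r_j.
$$

Let $\Delta_j=\mathrm{clip}_{6r_j}(\hat z_j-\hat z_{j+1})$. The clipping changes this vector by at most $2A$ in $\ell_1$, and

$$
\|\Delta_j\|^2\le\|\Delta_j\|_\infty\|\Delta_j\|_1\le12r_j(S+A).
$$

As $z$ varies, $\Delta_j$ takes at most $e^{2A/r_j}$ values. Hence $\mathbb E\sup_z\epsilon^\top\Delta_j\le K\sqrt{A(S+A)}$.

At the first level, $\|z-\hat z_0\|_1\le3A$. At the last level, $r_j\ge2A$, so the cover has one element and contributes zero in expectation. Summing over the levels proves the lemma. ∎

**Proof of (7).** Let $R$ be the Rademacher complexity of $\{f-\mathbb Ef:f\in\mathcal F\}$, which is finite. Symmetrization, contraction and $\mathbb E|f-\mathbb Ef|\le\sqrt{\pi/2}$ give $\mathbb ES\le2n(1+R)$. Also $\mathbb EA\le KL^{13}md$. Lemma C.3 and Cauchy–Schwarz yield

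$$
R\le KL\Big(\sqrt{\frac{L^{13}md(1+R)}n}+\frac{L^{13}md}n\Big).
$$

Solving gives $R\le KL^{15}(\sqrt{md/n}+md/n)$. Restoring the means adds at most $\sqrt{d/n}$. ∎

## D Lower Bounds

Theorem 4.2 follows from Lemmas D.1 and D.3 below. When $n<d$, Lemma D.3 also supplies the first term, since $me^{-K\sqrt{\log m}}\ge c\sqrt m$. Lemma D.1 is the lower bound of Theorem 4.3. In Sections D.1 and D.2, we have $h'=0$, $\tau=1$, $B\ge m$ and $d\ge2m$.

### D.1 Nearly Orthogonal Nodes

**Lemma D.1.** *If $n\ge d$, then $R_n(\mathcal H_1^{(2)})\ge c\sqrt{md/n}$.*

*Proof.* If $m=1$, the identity $\sigma(t)-\sigma(-t)=t$ gives $nR_n\ge\frac12\mathbb E\|\sum_i\epsilon_ix_i\|\ge c\sqrt{nd}$.

Otherwise let $m_0=\lfloor m/2\rfloor$, and write $x_i=(x_{i1},\dots,x_{im_0},z_i)$. With $e_j$ the standard basis of $\mathbb R^{m_0}$, define

$$
v_j=\frac1{\sqrt{nd}}\sum_i\epsilon_i\,\mathrm{sign}(x_{ij})z_i,\qquad w_j=(e_j,v_j),\qquad f(x)=\sum_{j\le m_0}|w_j^\top x|.
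$$

Put $b_i=\|z_i\|^2/\sqrt{nd}$. Then $|w_j^\top x_i|=\big||x_{ij}|+\epsilon_ib_i+\zeta\big|$. Given $z_i$, the variable $\zeta$ is a centered Gaussian of variance at most $\|z_i\|^2/d$, independent of $(\epsilon_i,x_{ij})$. Averaging over $\epsilon_i$ gives

$$
\mathbb E\big[\epsilon_i|w_j^\top x_i|\big]=\mathbb E\,\mathrm{clip}_{b_i}(|x_{ij}|+\zeta).
$$

After averaging over the sign of $\zeta$, the integrand is nonnegative. It is at least $\frac14\sqrt{d/n}$ when $|x_{ij}|\ge2$, $|\zeta|\le1$ and $d/4\le\|z_i\|^2\le4d$. This event has probability at least $c$. Hence $Y=\sum_i\epsilon_if(x_i)$ satisfies $\mathbb EY\ge cm_0\sqrt{nd}$.

Let $H=m_0^{-1}\sum_{j,k}(w_j^\top w_k)^2$. For $j\ne k$ we have $\mathbb E(v_j^\top v_k)^2\le1/n+2/d$, and $\mathbb E\|w_j\|^4\le K$. Thus $\mathbb EH\le K$. Since $\|w_j\|\ge1$, the arcsine formula gives $\|\nabla f\|_{L^2}^2\le m_0H$. Hölder's inequality gives $\sum_j\|w_j\|\le m_0H^{1/4}$.

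For $t\ge1$, it follows that $f/\sqrt{tm_0}\in\mathcal H_1^{(2)}$ whenever $H\le t$. Moreover $|Y|\le Zm_0H^{1/4}$, so Lemma B.1 and Cauchy–Schwarz give

$$
\mathbb E\big[|Y|1\{H>t\}\big]\le Kt^{-1/4}m_0\sqrt{nd}.
$$

Take $t$ to be a large constant, and use the zero network when $H>t$. ∎

### D.2 A Tall Spike with Small Expected Gradient

**Lemma D.2.** *For some $\kappa\le m$, there is a network $f$ on $\mathbb R^\kappa$ with at most $m$ ReLU nodes, total weight at most $m$ and $\mathbb E\|\nabla f\|\le1$, such that $f(u)\ge cme^{-K\sqrt{\log m}}$ for some unit vector $u$.*

*Proof.* For bounded $m$, one node suffices. For large $m$, let $\kappa=\lfloor\sqrt{\log m}\rfloor$, and let $N$ be the largest even integer at most $m^{1/\kappa}/2$. For integers $|j|<N$, put $\nu_j=(-1)^j(N-|j|)/N^2$. The shifted Fejér kernel

$$
G(\theta)=\sum_j\nu_j\cos(j\theta)=\frac{\sin^2(N\theta/2)}{N^2\cos^2(\theta/2)}
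$$

is nonnegative and has integral $2\pi/N$ over a period. It satisfies $G(0)=G'(0)=0$, $G(\pi)=1$, $|G'|\le N$ and $|G''|\le N^2$.

We first show that

$$
\mathbb E\,G(\omega\xi)\le5/N\qquad\text{for every }\omega>0.\tag{8}
$$

On $[-\pi/2,\pi/2]$ we have $G\le2/N^2$. On $I_j=[j\pi/2,(j+1)\pi/2]$ with $j\ge1$, the density of $\omega\xi$ is at most $(2/\pi)\Pr(\omega\xi\in I_{j-1})$. These intervals and their reflections therefore contribute at most $4/N$. This proves (8).

For $t\in\{-N+1,\dots,N-1\}^\kappa$, let $\nu(t)=\prod_l\nu_{t_l}$. Then $\sum_t\nu(t)=0$ and $\sum_t|\nu(t)|=1$. Using $|s|=\frac2\pi\int_0^\infty(1-\cos\omega s)\,\omega^{-2}d\omega$, define

$$
g(x)=-\sum_t\nu(t)|t^\top x|=\frac2\pi\int_0^\infty\prod_{l=1}^\kappa G(\omega x_l)\,\frac{d\omega}{\omega^2}.
$$

By symmetry, $g(x)=-2\sum_t\nu(t)\sigma(t^\top x)$. Thus $g$ has at most $(2N)^\kappa\le m$ nodes and total weight at most $2N\sqrt\kappa$.

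For $|\omega-\pi|\le1/(N\sqrt\kappa)$ we have $G(\omega)^\kappa\ge1/2$. Hence $g(u)\ge c/(N\kappa)$ at $u=(1,\dots,1)/\sqrt\kappa$.

To bound the gradient, we use

$$
\mathrm{sign}(s)=\frac2\pi\int_0^\Omega\frac{\sin\omega s}\omega\,d\omega+O\big(\min\{1,(\Omega|s|)^{-1}\}\big).
$$

For a nonzero integer vector $t$, the error at $s=t^\top x$ has expected absolute value at most $K\Omega^{-1/2}$. Independence of the coordinates and (8) give

$$
\mathbb E|\partial_lg|\le\Big(\frac5N\Big)^{\kappa-1}\int_0^\Omega\min\{N,N^2\omega\}\frac{d\omega}\omega+KN\Omega^{-1/2}.
$$

With $\Omega=N^{2\kappa}$, we get $\mathbb E\|\nabla g\|\le K^\kappa N^{4-\kappa}\le e^{K\sqrt{\log m}}/m$. Now take $f=me^{-K_1\sqrt{\log m}}g$ for a sufficiently large constant $K_1$. ∎

**Lemma D.3.** *For every $n$, $R_n(\mathcal H_1^{(1)})\ge cme^{-K\sqrt{\log m}}\min\{\sqrt{d/n},\,d/n\}$.*

*Proof.* Take $f$ and $u$ from Lemma D.2. Let $n_0=\min(n,\lfloor d/2\rfloor)$, let $X$ have rows $x_1,\dots,x_{n_0}$, and put $b_i=1\{\epsilon_i=1\}$ for $i\le n_0$. If $b=0$, use the zero network.

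Otherwise let $v=X^+b/\|X^+b\|$, where $X^+$ is the pseudoinverse. Then $v^\top x_i=b_i/\|X^+b\|$ for $i\le n_0$. Choose a $\kappa\times d$ matrix $U$ with orthonormal rows such that $U^\top u=v$ and $U^\top$ maps $u^\perp$ into $\ker X$. The network $x\mapsto f(Ux)$ belongs to $\mathcal H_1^{(1)}$, and $Ux_i=(v^\top x_i)u$ for $i\le n_0$. Therefore

$$
\sum_{i\le n_0}\epsilon_if(Ux_i)=f(u)\frac{\|b\|^2}{\|X^+b\|}\ge f(u)\,\|b\|\,s_{\min}(X).
$$

The right side has expectation at least $cf(u)\sqrt{n_0d}$. The remaining sample points and signs are independent of $U$, so they contribute zero in expectation. ∎

### D.3 Proof of Proposition 4.4

We return to general $\tau$ and $C$. Let $e_0,\dots,e_n$ be orthonormal. With probability $1-1/(2n)$, draw $x$ uniformly from the points $z_j=C(e_0+e_j)/\sqrt2$, $1\le j\le n$. Otherwise draw it from $\mathcal N(0,\frac{C^2}dI_d)$.

Put $b=\min(B,\tau\sqrt n)$ and $r=1/(2\sqrt n)$. For $s\in\{\pm1\}^n$, let $u_s=n^{-1/2}\sum_js_je_j$ and

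$$
h_s(x)=\frac b3\Big[\sigma\big((u_s+re_0)^\top x\big)-\sigma\big((u_s-re_0)^\top x\big)\Big].
$$

This network has total weight at most $b$. Its gradient has norm at most $b/(3\sqrt n)$ at every $z_j$, and at most $b$ everywhere. Hence $\mathbb E\|\nabla h_s\|^2\le\tau^2/9+\tau^2/2$, so $h_s\in\mathcal H_\tau^{(2)}$. Also

$$
h_s(z_j)=\gamma\,1\{s_j=1\},\qquad\gamma=\frac{bC}{3\sqrt{2n}}.
$$

With probability at least $1/2$, all sample points are among the $z_j$. Condition on this event, and let $S_j$ be the sum of the signs at $z_j$. Then $\mathbb ES_j^2=1$ and $\mathbb ES_j^4\le4$, so Hölder's inequality and symmetry give $\mathbb E(S_j)_+\ge1/4$. The conditional complexity is at least $\gamma/4$. Since empirical Rademacher complexity is nonnegative, $R_n\ge\gamma/8\ge bC/(34\sqrt n)$. ∎

## E Proof of Theorem 3.1

We first bound the pseudo-dimension $P$ of $\{\phi(h,\cdot):h\in\mathcal H\}$. On $j\ge md$ points, the nodes have at most $(ej/d)^{md}$ activation patterns. Given a pattern, comparing $\phi(h,x_i)$ with a threshold amounts to finding the sign of a quadratic polynomial in the $md$ coordinates of $(w_1u_1,\dots,w_mu_m)$. By Warren's bound in the form of [7], $j$ such polynomials have at most $(16ej/(md))^{md}$ sign patterns. Comparing the product with $2^j$ gives $P\le Kmd\log(2m)$.

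Li, Long and Srinivasan [11] prove the following for a $[0,1]$-valued class of pseudo-dimension $P$ and $0<\nu\le1/2$. If $k\ge K\nu^{-1}(P\log(1/\nu)+\log(2/\delta))$, then with probability at least $1-\delta/2$, the true mean $\mu$ and empirical mean $\hat\mu$ of every member satisfy

$$
|\mu-\hat\mu|\le(\mu+\hat\mu+\nu)/3.
$$

Apply this to $\phi/(2B+2\tau)$ with $\nu=\tau/(2B+2\tau)$. For every $h\in\mathcal H$, we obtain

$$
\phi(h,S_E)\le2\,\mathbb E\phi(h,x)+\tau/2,\qquad\mathbb E\phi(h,x)\le2\phi(h,S_E)+\tau/2.
$$

The feasible set therefore contains $\mathcal H^{(1)}_\tau$ and is contained in $\mathcal H^{(1)}_{7\tau}$. With probability at least $1-\delta/2$, the empirical and true risks on the latter class differ by at most $2R_n(\mathcal H^{(1)}_{7\tau})+\sqrt{\log(4/\delta)/(2n)}$. Comparing $\hat h$ with any $h\in\mathcal H^{(1)}_\tau$ completes the proof. ∎
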